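# Scaling Bandits under Local Changes: Each Arm Pays for Its Own

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a scaling bandit, a forecaster decides in each round which of $K$ arms to play, and how many. We study arms that change separately: arm $i$ changes $S_i$ times in $T$ rounds, at times and by amounts that are fixed in advance but unknown.

We give a polynomial-time algorithm that knows $T$ but nothing about the changes, and whose expected dynamic regret is $\tilde O\big(\sum_i\sqrt{(S_i+1)T}\big)$. This holds for every rule that sets the number of plays without seeing the algorithm's audit rounds, and some such restriction is necessary. With $K/2$ plays, the bound is optimal up to logarithms for every profile $(S_1,\dots,S_K)$, even among algorithms that know the profile. With a suitable rule, it also bounds the efficiency violation and the gap-weighted pull regret of the Scaling Multi-Armed Bandit.

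A second algorithm handles linear semi-bandits whose action families are fixed in advance and contain sets of at most $L$ arms. Without knowing $S=\sum_iS_i$, it has expected regret $\tilde O\big(\sqrt{KT(L+S)}\big)$. For $K\ge2L$, this is minimax optimal up to logarithms whenever it is below $LT$.

**KEYWORDS.** Scaling Bandits; Multiple Plays; Local Changes; Dynamic Regret; Semi-Bandits

## 1 INTRODUCTION

### 1.1 Motivation

Fouché, Komiyama and Böhm [7] introduced the Scaling Multi-Armed Bandit (S-MAB) for monitoring data streams. The forecaster plays as many arms as she can while keeping the mean reward per play above a target. They analysed the static case and left the non-static analysis open. Their non-static algorithm shortens the memory of all arms when it detects a change in one. As they point out, this treats every change as global, although changes may be local.

The distinction matters when many arms are played at once.

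**Example 1 (A faulty sensor).** *A plant has 100 sensors, and each of the 4950 pairwise correlations is an arm. One sensor has a loose contact, so 99 arms keep changing. A system that restarts at every change keeps relearning the other 4851 arms. A system that never revisits them will miss the next fault.*

Ideally, each arm would be monitored at a rate suited to its own volatility, without anyone supplying that rate. There are three obstacles.

**C1: Hidden changes.** An unplayed arm may improve and deteriorate again without being observed.

**C2: Interaction.** Arms compete for the same plays. The cost of checking one arm moves whenever another arm changes, and simultaneous checks may not fit.

**C3: Feedback.** The number of plays reacts to the observations, so exploration can alter the benchmark itself.

### 1.2 Contributions

Write
$$\Gamma=\sum_{i=1}^K\sqrt{(S_i+1)T}.$$
Throughout, the means are fixed in advance and $T$ is known. We assume nothing about the size or spacing of changes.

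**We bound the regret arm by arm.** Our algorithm has regret $\tilde O(\Gamma)$ under any scaling policy that does not see its audits (Theorem 4.1). For $K/2$ plays, the best parameter-free bound in terms of change points that we know is $\tilde O(K\sqrt{(M+1)T})$, where $M$ counts the rounds with a change [13]. We gain a factor $\sqrt K$ when all arms change at different times, and up to a factor $K$ when only one arm changes.

**We obtain guarantees for the non-static S-MAB.** A specific policy keeps the regret, the efficiency violation and the gap-weighted pull regret within $\tilde O(\Gamma)$, without knowing the gaps (Theorem 4.2).

**We treat arbitrary action families.** For linear semi-bandits with sets of size at most $L$, we obtain $\tilde O(\sqrt{KT(L+\bar S)})$ for a count $\bar S\le\min\{\sum_iS_i,\,LM\}$ (Theorem 5.1). Up to logarithms, this matches the known bound $\sqrt{KL(M+1)T}$ at worst, and improves it by up to $\sqrt L$.

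**We prove lower bounds.** Section 6 matches the three bounds in the regimes stated there. It also shows that unrestricted scaling policies cannot be handled.

## 2 RELATED WORK

For a single play, AdSwitch [2] attains $\tilde O(\sqrt{K(M+1)T})$ without knowing $M$. We borrow from it the use of random checks at several accuracy scales, at a rate that grows with the number of detected changes. The idea was extended to contextual bandits [6], to semi-bandits [5], and to the reduction MASTER [13]. For a fixed action family, MASTER turns the static rate $\sqrt{KLT}$ into $\sqrt{KL(M+1)T}$. These methods restart globally. The last three also have variation bounds, which grow as $T^{2/3}$.

Komiyama, Fouché and Honda [10] analyse adaptive windowing under global changes. Besson et al. [3] study local restarts for a single play, and Zhou et al. [15] study change detection in semi-bandits. Both need well-separated changes.

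Closest to Theorem 4.1 is the work of Levy, Touitou and Rosenberg [11] on single-play bandits whose arm classes have separate, possibly unknown, change budgets. They too keep monitoring samples out of the history that drives ordinary decisions. We additionally have to deal with multiple plays and with scaling.

Our estimator is the intersection-of-confidence-intervals rule [9], a relative of ADWIN [4]. Section 5 uses the launch schedule of MASTER with a different base learner and a different test. Zhang [14] also tunes a learner through the local improvements of auxiliary ones, in adversarial single-play bandits. Our lower bounds use the standard method of [1], and Proposition 6.2 is in the spirit of [12]. Logarithmic static regret is incompatible with guarantees such as ours [8].

## 3 SCALING BANDITS WITH LOCAL CHANGES

### 3.1 Problem Definition

Let $T\ge4$ and $\lambda=5\ln(2KT)$. The reward vectors $X(t)\in[0,1]^K$ are independent across rounds and have means $\mu(t)$. Their coordinates may be dependent. In round $t$, the forecaster plays a possibly empty set $I(t)$ of $L_t$ arms and observes their rewards. Write $\langle x,I\rangle=\sum_{i\in I}x_i$. As in [7], the regret is
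$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{|I|=L_t}\langle\mu(t),I\rangle-\langle\mu(t),I(t)\rangle\Big).$$

**Changes.** For each arm $i$, fix a partition of $[T]$ into $S_i+1$ intervals, called *segments*. On each segment $E$, the values of $\mu_i$ must differ by at most $|E|^{-1/2}$. A *change* is a boundary between segments. Our algorithms do not use the partitions, so the upper bounds hold for every valid choice.

For piecewise-constant means, one may take $S_i$ to be the number of jumps. Drift is covered as well. Suppose that $\mu_i$ has total variation $D_i$, and choose maximal segments greedily, with lengths $n_1,n_2,\dots$. Then
$$D_i\ge\sum_{j\le S_i}(n_j+1)^{-1/2}\ge S_i^{3/2}/\sqrt{2T}.$$
So arm $i$ contributes $O(\sqrt T+D_i^{1/3}T^{2/3})$ to $\Gamma$.

**Efficiency.** The S-MAB has a target $\eta^*\in(0,1)$. Let $\eta_t(\ell)$ be the average of the $\ell$ largest means in round $t$. Let $L_t^*$ be the largest $\ell$ with $\eta_t(\ell)\ge\eta^*$, or $0$ if there is none. The gap is
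$$\Delta_t=\min\{\eta_t(L_t^*)-\eta^*,\ \eta^*-\eta_t(L_t^*+1)\},$$
where an undefined term is omitted. The pull regret and the violation are
$$\mathrm{PReg}(T)=\sum_t|L_t-L_t^*|,\qquad \mathrm{Vio}(T)=\sum_t\big(\eta^*L_t-\langle\mu(t),I(t)\rangle\big)^+.$$

### 3.2 The Audited Scaling Bandit

The algorithm estimates the means in *regular* rounds. In *audit* rounds, it checks whether each arm is being revisited often enough.

**Estimates.** Samples are stored in lists. A *run* consists of $j$ consecutive samples of a list. Its *confidence interval* is their average $\pm2\sqrt{\lambda/j}$. Each arm has a list of regular samples. Intersect $[0,1]$ with the confidence intervals of its last $1,2,\dots$ samples, for as long as the result is nonempty. The estimate $m_i(t)$ is the midpoint of this intersection.

**Periods and tickets.** The *scales* are $\varepsilon=\frac12,\frac14,\dots,\varepsilon_0$, where $\varepsilon_0\in(\frac12T^{-1/2},T^{-1/2}]$. Put $k_\varepsilon=\lceil256\lambda/\varepsilon^2\rceil$.

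For each arm $i$ and scale $\varepsilon$, time is divided into *periods*. Let $F$ be the number of earlier $\varepsilon$-periods in which the arm was flagged, as defined below. The next period has length
$$P=\text{the largest power of two not exceeding }\ \frac1\varepsilon\sqrt{\frac T{1+F}}.\tag{1}$$
These lengths lie in $[2,2T]$ and never increase. Hence every period is a dyadic interval, cut at $T$ if necessary.

The $\varepsilon$-*ticket* of an arm is *open* until the arm has received $k_\varepsilon$ regular samples in its current $\varepsilon$-period. It is then *closed* for the rest of that period. The index is
$$b_i(t)=m_i(t)+\sum_{\varepsilon:\ \text{the }\varepsilon\text{-ticket of }i\text{ is open}}2\varepsilon.\tag{2}$$

**Scaling policy.** The policy announces a number of plays $n_t\le K$. It may also supply *reserve arms* with known values, for which $m=b=\mu$. Choosing a reserve arm leaves a play unused. Without reserves, $L_t=n_t$.

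A policy is *blind* if it uses only private randomness, the indices $b(1),\dots,b(t)$, and the plays and rewards of earlier regular rounds. Every sequence $(L_t)$ fixed in advance is blind. So is the policy KL-S of [7], run on the regular rounds.

Let $A_t$ consist of $n_t$ arms of largest index, reserves included, with a fixed tie-breaking rule. Let $p_t$ be the smallest index in $A_t$.

**Audits.** There is one audit for each scale $\varepsilon$ and each dyadic interval $B$ of nominal length $P$. Its *cohort* $C$ is the set of arms that have $B$ as an $\varepsilon$-period. It acts only in rounds of *type* $(\varepsilon,P)$. Put
$$\rho=\min\{1,2k_\varepsilon/P\},\qquad r_t=|\{j\in A_t:b_j(t)\le p_t+2\varepsilon\}|,$$
with $r_t=0$ and no candidates if $A_t$ is empty.

- An arm $i\in C\setminus A_t$ is a *candidate* if its $\varepsilon$-ticket is closed and $m_i(t)\ge p_t-2\varepsilon$.
- A round of type $(\varepsilon,P)$ is a *tick* of $i$ if $i$ is a candidate and $r_t>4\rho|C|$.
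- The ticks of each arm are grouped into consecutive *blocks* of $2k_\varepsilon$. Each block is *selected* in advance, independently, with probability $\rho$.
- Let $Q_t$ be the set of arms for which $t$ is a tick in a selected block. The round is *clear* if $|Q_t|\le r_t$.

In a clear round, the unflagged arms of $Q_t$ replace equally many members of $A_t$ of lowest index. Their rewards go to separate audit lists, one per arm and scale.

An arm is *flagged* in $(\varepsilon,B)$ as soon as the following two are more than $\varepsilon/4$ apart:

- the confidence interval of some run of its samples from this audit;
- its estimate $m_i(t)$ in some round $t\in B$ so far, including the current one, in which its $\varepsilon$-ticket is closed.

**Algorithm 1: Audited Scaling Bandit.** For $t=1,\dots,T$:

1. Update the periods, estimates, tickets, indices and flags.
2. Query the scaling policy and compute $A_t$.
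3. Draw a type uniformly from "regular" and the pairs $(\varepsilon,P)$, where $P\in[2,2T]$ is a power of two. There are $\Lambda=O(\lambda^2)$ types.
4. In a regular round, play $A_t$ and append the rewards to the regular lists.
5. In a round of type $(\varepsilon,P)$, play $A_t$ as modified by the current audit of that type. Record only the audit samples, and update the flags.

**Computational complexity.** A round requires sorting the indices and scanning the lists, which takes time polynomial in $K$ and $T$.

### 3.3 A Scaling Policy for the Efficiency Constraint

Let $\ell_t\in\{0,\dots,K\}$ be the largest $\ell$ such that the $\ell$ largest indices sum to at least $\eta^*\ell$. Let $\sigma_t\ge0$ be the surplus of this sum over $\eta^*\ell_t$.

The *reserve policy* announces $n_t=K$. If $\ell_t<K$, it supplies one reserve arm of value $\eta^*-\sigma_t$ and $K-\ell_t-1$ reserve arms of value $\eta^*$. This policy is blind.

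## 4 THEORETICAL ANALYSIS

### 4.1 Preliminaries

Let $\mathcal G$ be the event that every run of $j$ samples has an average within $\sqrt{\lambda/j}$ of the average of its means. By Lemma 9.1 and a union bound, $\Pr[\mathcal G^c]\le(2KT)^{-5}$. All sums below are $O(\lambda^4KT^2)$ deterministically, so $\mathcal G^c$ contributes $O(1)$ to their expectations.

A segment containing $j$ samples has at least $j$ rounds. Thus, on $\mathcal G$:

**(F1)** If a run was taken inside a segment $E$, its confidence interval contains $\mu_i(t)$ for all $t\in E$.

**(F2)** If the last $j$ regular samples of arm $i$ lie in the segment of round $t$, then $|m_i(t)-\mu_i(t)|\le4\sqrt{\lambda/j}$. For $j=k_\varepsilon$, this is at most $\varepsilon/4$.

We also use the following consequence of the Cauchy–Schwarz inequality.

**(F3)** Suppose that $N$ plays lie in $s+1$ segments. If each costs at most $\min\{1,4\sqrt{\lambda/j}\}$, where $j$ counts the earlier ones in its segment, then the total cost is at most $9\sqrt{\lambda(s+1)N}$.

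Let $V_t(x)$ be the largest $x$-value of a set of $n_t$ arms. Let $v_t$ be the true value of the set chosen in round $t$. Both include reserves. Define the *deficit* and the *overestimate* by
$$d_t=\big(V_t(\mu(t))-V_t(b(t))\big)^+,\qquad o_t=\big(V_t(b(t))-v_t\big)^+.$$
Finally, $S_i^B$ denotes the number of changes of arm $i$ inside $B$.

### 4.2 Regret Bound

**Theorem 4.1 (Arm-wise regret).** *With any blind scaling policy, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le\mathbb E\sum_t(d_t+o_t)=O(\lambda^4\,\Gamma).$$

**Theorem 4.2 (Non-static S-MAB).** *With the reserve policy, Algorithm 1 satisfies*
$$\mathbb E\Big[\mathrm{Reg}(T)+\mathrm{Vio}(T)+\sum_t\Delta_t|L_t-L_t^*|\Big]=O(\lambda^4\,\Gamma).$$
*In particular, if $\Delta_t\ge\Delta>0$ for all $t$, then $\mathbb E[\mathrm{PReg}(T)]=O(\lambda^4\Gamma/\Delta)$.*

The proof uses four lemmas. The first and the last are proved in Section 8.

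**Lemma 4.3 (Budget).** *On $\mathcal G$, for each arm $i$ and scale $\varepsilon$, the sum over the $\varepsilon$-periods $B$ of $i$ satisfies*
$$\sum_B\Big(\frac1\varepsilon+\sqrt{S_i^B|B|}+\varepsilon P\,\mathbf 1[i\text{ is flagged in }B]\Big)\le7\sqrt{(S_i+1)T}.$$

For the current audit of type $(\varepsilon,P)$, let $W_t$ be the set of candidates with $\mu_i(t)-m_i(t)>\varepsilon$. Put
$$d_t^{\varepsilon,P}=2\varepsilon\min\{r_t,|W_t|\},\qquad u_t=\sum_{i\in A_t}\big(|m_i(t)-\mu_i(t)|+b_i(t)-m_i(t)\big).$$

**Lemma 4.4 (Decomposition).** $\ d_t\le u_t+K\varepsilon_0+\sum_{\varepsilon,P}d_t^{\varepsilon,P}$.

*Proof.* Let $A^*$ attain $V_t(\mu(t))$, and let $\pi$ be a bijection from $A^*\setminus A_t$ to $A_t\setminus A^*$. Omitting $t$,
$$V(\mu)-V(b)=\sum_{i\in A^*\cap A}(\mu_i-b_i)+\sum_{i\in A^*\setminus A}(\mu_i-b_{\pi(i)}).$$
The first sum is at most $u_t$. A positive term of the second sum satisfies
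$$\mu_i>b_{\pi(i)}\ge p\ge b_i\ge m_i.$$
So $i$ is not a reserve, and the term is at most $\mu_i-m_i$. Terms with $\mu_i-m_i\le\varepsilon_0$ total at most $K\varepsilon_0$.

Otherwise, $\mu_i-m_i\in(\varepsilon,2\varepsilon]$ for some scale $\varepsilon$. The $\varepsilon$-ticket of $i$ is closed, because $b_i<\mu_i$. The chain above also gives $m_i\ge p-2\varepsilon$ and $b_{\pi(i)}\le p+2\varepsilon$. Hence $i$ belongs to $W_t$ for its audit, and $\pi(i)$ is counted by $r_t$. Since $\pi$ is injective, that audit accounts for at most $\min\{r_t,|W_t|\}$ terms, each at most $2\varepsilon$. ∎

Fix an audit $(\varepsilon,B)$ and write $k=k_\varepsilon$. A tick $t$ of arm $i$ is *bad* if $i\in W_t$. A block is *bad* if it is complete, lies in one segment of $i$, and contains a bad tick. The arm is *caught* if some selected bad block has at least $k$ clear ticks.

On $\mathcal G$, **every caught arm is flagged**. Indeed, if it is not flagged earlier, it receives a run of $k$ samples in that segment. By (F1), the confidence interval of this run lies within $\varepsilon/4$ of $\mu_i(t)$ at the bad tick $t$. But $m_i(t)<\mu_i(t)-\varepsilon$.

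Generate all randomness in advance. Let $\mathcal H$ consist of all of it except the selection coins of this audit.

**Lemma 4.5 (Audit).**
$$\sum_{\substack{t\in B\\ \text{of type }(\varepsilon,P)}}d_t^{\varepsilon,P}\le\sum_{i\in C}\Big(20\varepsilon k+2\varepsilon\sqrt{2kS_i^B|B|}+8\varepsilon P\Pr[i\text{ is caught}\mid\mathcal H]\Big).$$

*Proof.* The audit affects only its own plays, lists and flags. Its flags enter (1) only after $B$ ends, and the scaling policy is blind. Therefore $\mathcal H$ determines the cohort, and also all indices, ticks and bad blocks in $B$.

Rounds with $r_t\le4\rho|C|$ contribute at most $8\varepsilon\rho P|C|\le16\varepsilon k|C|$. The other rounds contribute at most $2\varepsilon$ per bad tick.

Consider one arm $i$. At most $2k$ of its ticks lie in an incomplete block. The blocks that straddle a change contain at most
$$\min\{2kS_i^B,|B|\}\le\sqrt{2kS_i^B|B|}$$
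ticks. All other bad ticks lie in bad blocks. Let $N$ be the number of these blocks. It remains to show that
$$2kN\le4P\Pr[i\text{ is caught}\mid\mathcal H].$$

Assume $N\ge1$. Since $2kN\le P$, we have $\rho=2k/P$ and $\rho N\le1$. Some bad block is selected with probability at least $1-e^{-\rho N}\ge\rho N/2$.

Condition on the coins of $i$, and take its first selected bad block. At each tick of this block, $\mathbb E|Q_t\setminus\{i\}|\le\rho|C|<r_t/4$. By Markov's inequality, the tick fails to be clear with probability at most $1/4$. Applying Markov's inequality again, at least $k$ of the $2k$ ticks are clear with probability at least $1/2$. So $i$ is caught with probability at least $\rho N/4$, as required. ∎

**Lemma 4.6 (Cost of the plays).** $\ \mathbb E\sum_t(u_t+o_t)=O(\lambda^4\Gamma)$.

*Proof of Theorem 4.1.* Replace the real arms that were played by the best $L_t$ real arms, and keep the chosen reserves. The resulting set has value at most $V_t(\mu(t))$. So the regret of round $t$ is at most $V_t(\mu(t))-v_t\le d_t+o_t$.

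The quantity $d_t^{\varepsilon,P}$ is determined before the type of round $t$ is drawn. Hence
$$\mathbb E\sum_td_t^{\varepsilon,P}=\Lambda\,\mathbb E\sum_{t\text{ of type }(\varepsilon,P)}d_t^{\varepsilon,P}.$$
Sum Lemma 4.5 over all audits, take expectations, and replace "caught" by "flagged" on $\mathcal G$. Since $k_\varepsilon=O(\lambda/\varepsilon^2)$, Lemma 4.3 bounds the result by $O(\lambda\Gamma)$ per scale. There are $O(\lambda)$ scales, and $\Lambda=O(\lambda^2)$. Lemmas 4.4 and 4.6, with $KT\varepsilon_0\le\Gamma$, complete the proof. ∎

*Proof of Theorem 4.2.* If $\ell_t<K$, then maximality of $\ell_t$ puts the $(\ell_t+1)$-th largest index below $\eta^*-\sigma_t$. So $A_t$ consists of the top $\ell_t$ real arms and all reserves, and $V_t(b(t))=\eta^*K$. If $\ell_t=K$, then $V_t(b(t))\ge\eta^*K$.

Every reserve is worth at most $\eta^*$. Thus $v_t\le\langle\mu(t),I(t)\rangle+\eta^*(K-L_t)$, and the violation in round $t$ is at most $o_t$. If $L_t>L_t^*$, this violation is at least $\Delta_tL_t$.

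Now suppose that $L_t<L_t^*$. Audits bring in only real arms, so $\ell_t\le L_t<L_t^*$. We can therefore combine the best $L_t^*$ real arms with $K-L_t^*$ reserves of value $\eta^*$. This set is worth at least $\eta^*K+\Delta_tL_t^*$, which gives $\Delta_tL_t^*\le d_t$.

In all cases, $\Delta_t|L_t-L_t^*|\le d_t+o_t$. Apply Theorem 4.1. ∎

## 5 ARBITRARY ACTION FAMILIES

Now let round $t$ offer a nonempty family $\mathcal A_t$ of sets of size at most $L$, where $1\le L\le K$ is known. The families are fixed in advance and revealed online. In this section, $V_t(x)=\max_{I\in\mathcal A_t}\langle x,I\rangle$, and the regret is $\sum_t\big(V_t(\mu(t))-\langle\mu(t),I(t)\rangle\big)$.

Let $c_t$ be the number of arms that change between rounds $t$ and $t+1$. For an interval $w$, put
$$\bar S(w)=\sum_{t:\ t,t+1\in w}\min\{L,c_t\},\qquad \bar S=\bar S([T]).$$
Call $w$ *quiet* if $\bar S(w)\le L$.

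**Theorem 5.1.** *Without knowing $\bar S$, Algorithm 2 below has expected regret $O\big(\lambda^7\sqrt{KT(L+\bar S)}\big)$. It uses $O(\log T)$ linear maximizations over $\mathcal A_t$ per round.*

A *learner of size $n$* lives on a window of $n$ rounds and starts with empty lists. It uses the index (2), with the scales $\varepsilon\in\{\frac12,\frac14,\dots\}$ that are at least $\sqrt{K/(Ln)}$. All its $\varepsilon$-periods have the fixed length $\lceil\varepsilon^{-1}\sqrt{Kn/L}\rceil$. Its *claim* is $V_t(b(t))$. When allowed to play, it plays a maximizer and records the rewards as regular samples.

**Lemma 5.2.** *Let $R_n=C_1\lambda^2\sqrt{KLn}$, for a sufficiently large absolute constant $C_1\ge2$. On $\mathcal G$, whichever rounds the learner plays, every initial part $w$ of its window satisfies*
$$\sum_{t\in w}\big(V_t(\mu(t))-V_t(b(t))\big)^+\le\frac{R_n}2\Big(1+\frac{\bar S(w)}L\Big),\tag{3}$$
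$$\sum_{t\in w\text{ played}}\big(V_t(b(t))-\langle\mu(t),I(t)\rangle\big)^+\le\frac{R_n}2\Big(1+\sqrt{\frac{\bar S(w)}L}\Big).\tag{4}$$

The proof is in Section 8. The lemma says that a learner absorbs $L$ local changes at the static rate. The optimal value can move considerably in a quiet window, so our test compares claims made in the same round.

Let $H=1+\lfloor\log_2T\rfloor$ and $\theta=4H^2+1$.

**Algorithm 2.** Proceed in *cycles*. A cycle consists of *epochs* of lengths $N=1,2,4,\dots$. In an epoch:

1. Start an *incumbent* learner of size $N$.
2. For each power of two $n<N$, split the epoch into windows of length $n$. On each window, independently launch a *challenger* of size $n$ with probability $\sqrt{n/N}$.
3. In each round, draw $n$ uniformly from the $H$ powers of two up to $T$. If $n=N$, the incumbent plays. If a challenger of size $n$ is running and claims at least as much as the incumbent, it plays. Otherwise, play the incumbent's maximizer and discard the rewards.
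4. At the end of its window, a challenger *wins* if its claims exceed the incumbent's by a total of at least $\theta R_n$ over the rounds it played. A win ends the cycle.

*Proof of Theorem 5.1.* Condition on the history before an epoch. For the analysis, let the incumbent continue to the nominal end of the epoch, or to $T$. Its trajectory is independent of the launches.

Let $d_t\in[0,L]$ be the incumbent's deficit and $d(w)=\sum_{t\in w}d_t$. For a window $w$ of length $n$, let $d^\circ(w)$ be the same sum restricted to the rounds in which $n$ is drawn. By Lemmas 9.1 and 9.2, with probability at least $1-(2KT)^{-5}$, the event $\mathcal G$ holds for all learners of the epoch, and every window satisfies
$$d(w)\le2H\big(d^\circ(w)+2\lambda L\big).\tag{5}$$
Failures of this event contribute $O(1)$ to the total expected regret.

*Step 1: The deficit of one epoch.* Put $G_n=2H(\theta+2)R_n$. Call a window of length $n$ *heavy* if $d(w)\ge G_n$. Since $R_n\ge2\lambda L$, (5) gives $d^\circ(w)\ge(\theta+1)R_n$ for a heavy window. By (3), a challenger on a quiet window has total deficit at most $R_n$. So a challenger launched on a heavy quiet window wins.

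Every dyadic window $w$ satisfies
$$d(w)\le G_{|w|}+\sum_{w'\subseteq w,\ w'\text{ heavy}}G_{|w'|}.\tag{6}$$
This is immediate if $w$ is not heavy, which includes all single rounds. Otherwise, apply induction to its halves and use $2G_{n/2}\le2G_n$.

Let $\tau$ be the last round actually played in the epoch, and let $s$ be the value of $\bar S$ on the played part. The rounds before $\tau$ split into dyadic windows of distinct lengths. By (6), the deficit up to $\tau$ is at most $O(G_N)$ plus the sum of $G_{|w|}$ over the heavy windows that end before $\tau$.

For each $n$, the non-quiet windows among these contribute at most
$$G_n\sum_w\sqrt{\bar S(w)/L}\le G_N\sqrt{s/L}.$$
None of the quiet ones was launched. Given the incumbent's trajectory, order all heavy quiet windows by end time. The launch probabilities of those preceding the first launched one have expected sum at most $1$. Since $G_n=G_N\sqrt{n/N}$, they contribute at most $G_N$ in expectation.

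The expected deficit of the epoch is therefore $O(HG_N)\,\mathbb E[1+\sqrt{s/L}]$.

*Step 2: The regret of one epoch.* The learner whose set is played claims at least as much as the incumbent. So the regret of a round is at most $d_t$ plus that learner's overestimate.

The incumbent's overestimates over all rounds up to $\tau$ have $H$ times the expectation of those over its own rounds, which (4) bounds. For the challengers of size $n$, (4) gives an expected total of at most
$$\frac Nn\sqrt{\frac nN}\,R_n+R_N\,\mathbb E\sqrt{s/L}=R_N\,\mathbb E\big[1+\sqrt{s/L}\big].$$
Together with Step 1, the expected regret of the epoch is $O(\lambda^6)\,\mathbb E\sqrt{KN(L+s)}$.

*Step 3: The number of cycles.* Consider the longest quiet interval that begins with a given cycle. By (4), a challenger that wins inside this interval has $d(w)\ge(\theta-1)R_n$. By (3), the incumbent's deficit on the part of an epoch inside the interval is at most $R_N$.

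For each $n$, that part therefore contains at most $\sqrt{N/n}/(\theta-1)$ such windows. One of them is launched with probability at most $1/(\theta-1)$. There are at most $H$ sizes and $H$ epochs. Including the failure events, the cycle is ended by a win inside the quiet interval with conditional probability at most $1/2$.

Every other cycle is non-quiet or reaches $T$, and there are at most $1+\bar S/L$ of those. Hence the number $Z$ of cycles satisfies $\mathbb EZ\le2(1+\bar S/L)$.

Finally, there are at most $HZ$ epochs, and their nominal lengths sum to at most $2T$. By the Cauchy–Schwarz and Jensen inequalities, the expected regret is
$$O(\lambda^6)\sqrt{2KT\,(LH\,\mathbb EZ+\bar S)}=O\big(\lambda^7\sqrt{KT(L+\bar S)}\big).\qquad∎$$

## 6 LOWER BOUNDS

**Theorem 6.1.** *In each case below, every algorithm incurs the stated expected loss in some piecewise-constant Bernoulli environment. This holds even if it knows the bounds on the numbers of jumps. In (a) and (b), arm $i$ jumps at most $S_i$ times, for arbitrary given integers $0\le S_i<T$.*

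*(a) If $K=2L$ and $L_t=L$ throughout, the regret is at least $\Gamma/100$.*

*(b) If $K=5q$, $\Gamma\le T/5$ and $\eta^*=\frac12+\frac q{6q+1}$, then $\mathrm{Reg}(T)+\sum_t\Delta_t|L_t-L_t^*|$ is at least $\Gamma/1000$.*

*(c) If $K\ge2L$, there is a fixed family of $L$-sets for which the regret with at most $S$ jumps in total is $\Omega\big(\min\{LT,\sqrt{KT(L+S)}\}\big)$.*

The proof is in Section 8. Theorem 4.1 also cannot be extended to all scaling policies.

**Proposition 6.2.** *Let $K=2$ and $T=n^4$. There is a scaling policy that sees all plays and has the following property. Every algorithm has expected regret at least $T^{3/4}/8$ in a static environment, or at least $T/16$ in an environment with at most $T^{3/4}$ jumps.*

*Proof.* Split time into blocks of length $n$, and let $\mu_1=3/4$. In each block, the policy sets $L_t=1$ until arm 2 has been played, and $L_t=0$ afterwards.

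In the static environment, $\mu_2=1/2$. In the other environment, $\mu_2$ is drawn uniformly from $\{0,1\}$, independently in each block. Arm 2 is observed at most once per block, so the observations have the same law in both.

Let $f$ be the expected fraction of blocks in which arm 2 is played. The static regret is $fT^{3/4}/4$. Whether arm 2 is played in a block is independent of its mean there, so the average regret in the other environment is at least $(1-f)T/8$. Distinguish the cases $f\ge1/2$ and $f<1/2$. ∎

## 7 CONCLUSION

With multiple plays, each arm can be monitored at a rate learned from that arm alone. The resulting regret is a sum of per-arm terms, and the same sum controls the efficiency violation and gap-weighted pull regret of the S-MAB. For general action families, $L$ local changes cost no more in our bound than one global change.

We have not optimized the logarithmic factors or run experiments, and our results do not cover the algorithm S-TS-ADWIN of [7]. We leave open whether the arm-wise bound is attainable for arbitrary action families.

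## 8 PROOFS

### 8.1 Proof of Lemma 4.3

Suppose that $B$ lies in one segment of arm $i$. By (F1), every confidence interval of the audit contains $\mu_i(t)$ for all $t\in B$. By (F2), $|m_i(t)-\mu_i(t)|\le\varepsilon/4$ whenever the ticket is closed. So the arm is not flagged in $B$. It follows that it is flagged in at most $S_i$ periods of scale $\varepsilon$.

By (1), the arm therefore has at most $1+2\varepsilon\sqrt{(S_i+1)T}$ periods. Since $1/\varepsilon\le2\sqrt T$, the first terms sum to at most $4\sqrt{(S_i+1)T}$. The second terms sum to at most $\sqrt{S_iT}$, by Cauchy–Schwarz. The third terms sum to at most
$$\sum_{F=0}^{S_i-1}\sqrt{\frac T{1+F}}\le2\sqrt{S_iT}.\qquad∎$$

### 8.2 Proof of Lemma 4.6

Work on $\mathcal G$. In regular rounds, the estimation errors in $u_t$ total at most $9\sqrt\lambda\,\Gamma$, by (F2) and (F3). Each ticket contributes at most $2\varepsilon k_\varepsilon=O(\lambda/\varepsilon)$ per period in these rounds. By Lemma 4.3, all tickets together contribute $O(\lambda^2\Gamma)$. Since $u_t$ is determined before the type is drawn,
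$$\mathbb E\sum_tu_t=\Lambda\,\mathbb E\sum_{t\text{ regular}}u_t=O(\lambda^4\Gamma).$$

In a clear round, at most $r_t$ arms are removed. So if $i$ replaces $j$, then $b_j\le p_t+2\varepsilon\le m_i+4\varepsilon$. Hence
$$o_t\le u_t+\sum_{i\text{ brought in}}\big(4\varepsilon+|m_i(t)-\mu_i(t)|\big).$$

An arm that is brought in is unflagged and has a closed ticket. Suppose that it has $j\ge1$ earlier samples from this audit in the current segment. Then (F1) gives
$$|m_i(t)-\mu_i(t)|\le\varepsilon/4+4\sqrt{\lambda/j}.$$
Let $N$ be its number of samples in the audit. By (F3) and $N\le|B|$, its total contribution is at most
$$5\varepsilon N+9\sqrt{\lambda N}+9\sqrt{\lambda S_i^B|B|}.$$
We have $\mathbb E[N\mid\mathcal H]\le\rho P\le2k_\varepsilon$, so the first two terms have conditional expectation $O(\lambda/\varepsilon)$. Summing over arms, periods and scales with Lemma 4.3 gives $O(\lambda^2\Gamma)$. ∎

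### 8.3 Proof of Lemma 5.2

The deficit is at most the sum of $(\mu_i-b_i)^+$ over an optimal set. Arms with $\mu_i-m_i\le2\sqrt{K/(Ln)}$ contribute at most $2\sqrt{KLn}$ in total.

Any other arm with $\mu_i>b_i$ has $\mu_i-m_i\in(\varepsilon,2\varepsilon]$ for a scale $\varepsilon$ whose ticket is closed. By (F2), this arm has changed in the current $\varepsilon$-period $B$. The optimal set has at most $L$ members, so it contains at most $\bar S(B\cap w)$ such arms. Since $\varepsilon|B|\le2\sqrt{Kn/L}$, each scale contributes at most $4\sqrt{Kn/L}\,\bar S(w)$. There are at most $\lambda$ scales, which proves (3).

For (4), let $s=\sum c_t$ count all changes inside $w$. By (F2), (F3) and Cauchy–Schwarz, the estimation errors of the played arms total at most $9\sqrt{\lambda(K+s)Ln}$. Since $Lc_t\le K\min\{L,c_t\}$, this is at most $9\sqrt{\lambda Kn(L+\bar S(w))}$.

At each scale, there are at most $2\varepsilon\sqrt{Ln/K}$ periods, and the tickets of one period contribute $O(\lambda K/\varepsilon)$. All tickets thus contribute $O(\lambda^2\sqrt{KLn})$. ∎

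### 8.4 Proof of Theorem 6.1

Rewards are independent across arms in all three constructions.

To make arm $i$ *volatile*, split time into $S_i+1$ intervals, each of length at least $T/(2(S_i+1))$. On an interval of length $n$, give the arm mean $\frac12\pm\epsilon_i$, where $\epsilon_i=1/(8\sqrt n)$. All signs are independent and uniform. A *mistake* is to play the arm under a minus sign, or to omit it under a plus sign.

Over $n$ samples, the two signs give laws with Kullback–Leibler divergence at most $18n\epsilon_i^2$. By Pinsker's inequality, their total variation distance is at most $3/8$. So each round has a mistake with probability at least $1/4$, and
$$\mathbb E\sum_t\epsilon_i\,\mathbf 1[\text{mistake on }i]\ge\frac{\sqrt{(S_i+1)T}}{32\sqrt2}.\tag{7}$$

**(a)** Make the $L$ arms with the largest $S_i$ volatile, and give the others mean $\frac12$. The regret of a round equals $\sum_i\epsilon_i\mathbf 1[\text{mistake on }i]$. The volatile arms account for at least half of $\Gamma$, so (7) gives the claim.

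**(b)** Make the $q$ arms with the largest $S_i$ volatile. Give $q$ other arms mean $1$, and the remaining $3q$ arms mean $\frac12$. The assumption $\Gamma\le T/5$ implies $\sum_i\epsilon_i\le1/28$ in every round.

For $2q\le\ell\le4q$, we have $\eta_t(\ell)=\frac12+(q/2+y_t)/\ell$, where $y_t\in[0,1/28]$ is the sum of the positive deviations. Substituting $\ell=3q$ and $\ell=3q+1$ gives $L_t^*=3q$ and $\Delta_t\ge1/(112q)$.

If $2q\le L_t\le4q$, the regret of the round is at least $\sum_i\epsilon_i\mathbf 1[\text{mistake on }i]$. Otherwise,
$$\Delta_t|L_t-L_t^*|\ge\frac1{112}\ge\frac14\sum_i\epsilon_i.$$
The volatile arms account for at least a fifth of $\Gamma$, so (7) gives the claim.

**(c)** Form $L$ groups of $g=\lfloor K/L\rfloor\ge2$ arms. An action takes one arm from each group. Split time into $J=\min\{T,1+\lfloor S/(2L)\rfloor\}$ phases, each of length at least $T/(2J)$.

In a phase of length $n$, one independent uniformly random arm per group has mean $\frac12+\epsilon$, where $\epsilon=\frac18\min\{1,\sqrt{g/n}\}$. All other means are $\frac12$. This uses at most $2L(J-1)\le S$ jumps.

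Fix a group and a phase, and compare with the law in which all its means are $\frac12$. Each play of the better arm adds at most $4\epsilon^2$ to the divergence. By Pinsker's and Jensen's inequalities, that arm is played at most
$$\frac ng+n\sqrt{\frac{2\epsilon^2n}g}\le\frac{3n}4$$
times on average. The group thus incurs regret at least $\min\{n,\sqrt{gn}\}/32$ in the phase. Summing over groups and phases gives $\Omega\big(\min\{LT,\sqrt{KTLJ}\}\big)$. Either $J=T$ or $LJ\ge(L+S)/3$, and the claim follows in both cases. ∎

## 9 CONCENTRATION INEQUALITIES

**Lemma 9.1 (Azuma–Hoeffding).** *Let $Y_1,\dots,Y_j\in[0,1]$ be adapted, with conditional means $\nu_1,\dots,\nu_j$. Then*
$$\Pr\Big[\Big|\sum_{a\le j}(Y_a-\nu_a)\Big|>\sqrt{\lambda j}\Big]\le2e^{-2\lambda}.$$

This applies to each run of each list, because the decision to record a reward is made before the reward is seen. Lists are padded with zero differences after their last sample. Each list has at most $T^2$ runs, and Algorithm 1, or one epoch of Algorithm 2, uses at most $2KT$ lists.

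**Lemma 9.2 (Subsampling).** *Let $d_t\in[0,L]$ be predictable. Let $\xi_t$ be Bernoulli with mean $1/H$ given the past. For a fixed interval $w$, with probability at least $1-e^{-2\lambda}$,*
$$\sum_{t\in w}d_t\le2H\Big(\sum_{t\in w}\xi_td_t+2\lambda L\Big).$$

*Proof.* For $y\in[0,1]$, we have $e^{-y}\le1-y/2$. So the conditional mean of $e^{-\xi_td_t/L}$ is at most $e^{-d_t/(2HL)}$. Hence $\exp\big(\sum_{t\in w}(d_t/(2H)-\xi_td_t)/L\big)$ has mean at most $1$. Apply Markov's inequality. ∎
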